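\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\EAR}{\exists\forall\mathbb{R}}
\newcommand{\ERNP}{\exists\mathbb{R}^{\mathrm{NP}}}
\newcommand{\PlP}{$\mathcal P$\xspace}
\newcommand{\PlQ}{$\mathcal Q$\xspace}
\newcommand{\Torus}{\textsc{Torus-Unsat}\xspace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Two Points Against One: The Exact Complexity of\\ One-Round Discrete Voronoi Games\\ in High-Dimensional Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
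In the one-round discrete Voronoi game on a multiset $V$ of $n$ voters in Euclidean space~$\R^d$, player \PlP places $k$ points and player \PlQ answers with $\ell$ points. Every voter goes to the owner of the nearest point, with ties going to \PlP, and \PlP wins if he keeps at least $n/2$ voters. De Berg, Kisfaludi-Bak and Mehr showed that deciding the winner is in $\EAR$, and that it is $\Sigma_2^P$-hard when $k$ and $\ell$ are unbounded.

We determine the complexity of the game when the dimension is part of the input. It is complete for $\ERNP$, the existential theory of the reals with an NP oracle. The upper bound holds for arbitrary $k$ and $\ell$, and the lower bound holds already for $k=2$ and $\ell=1$. In this case the question is whether a spatial election has a pair of positions that no challenger defeats by a majority. We also show that such a pair need not exist: as the dimension grows, one point can take a fraction approaching $3/5$ of the voters from any two. Finally, in sufficiently high dimension the set of winning pairs can be homeomorphic to any given compact semialgebraic set.
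\end{abstract}

\section{Introduction}

Voronoi games are a geometric model of competition for customers. Two players place facilities, and each customer is served by the closest one. In the original game of Ahn et al.~\cite{ahn} the players take turns and the customers are spread uniformly over a region. Cheong et al.~\cite{cheong} studied the one-round game, where the first player commits to all of his facilities before the second player moves. Banik et al.~\cite{banik13} studied the one-round game with finitely many customers, which is our subject.

\mypara{One-round discrete Voronoi games.}
A game $\langle V,k,\ell\rangle$ consists of a multiset $V$ of $n$ \emph{voters} in $\R^d$ and two positive integers. Player \PlP chooses a set $P\subset\R^d$ of $k$ points, his \emph{strategy}. Knowing $P$, player \PlQ chooses a set $Q\subset\R^d$ of $\ell$ points. She wins the voters $v$ with $\dist(v,Q)<\dist(v,P)$, and he keeps the rest. All distances are Euclidean, and voters are counted with multiplicity. We write $\Gamma_{k,\ell}(V)$ for the largest number of voters that \PlP can be sure to keep. A strategy is \emph{winning} if it keeps at least $n/2$ voters against every~$Q$. In computational statements the voters have rational coordinates and are listed one by one.

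In spatial voting theory the coordinates are political issues, so it is natural to have few points and many dimensions. A winning strategy for $k=\ell=1$ is a proposal that no other proposal defeats by a majority. Since it often fails to exist, one looks for a small set of proposals that cannot be defeated jointly. A winning strategy for $\ell=1$ is such a set. It is the spatial form of a \emph{Condorcet winning set}, a notion due to Elkind et al.~\cite{elkind}.

\mypara{Previous work.}
Our starting point is the paper of De Berg, Kisfaludi-Bak and Mehr~\cite{bkm}. They solved the game on the line in polynomial time, and they proved it $\Sigma_2^P$-hard in the plane when $k$ and $\ell$ are part of the input. (Davydov et al.~\cite{davydov} had proved $\Sigma_2^P$-hardness of the corresponding optimization problem, the planar $(r|p)$-centroid problem.) For arbitrary dimension they proved containment in $\EAR$, the class of problems that reduce to existential--universal sentences over the reals. Their algorithm is polynomial when $k$, $\ell$ and $d$ are all fixed. A recent preprint~\cite{openai} places $\EAR$ in the counting hierarchy. These results leave two questions. Is $\EAR$ the right class? And how hard is the game with a constant number of points?

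For $k=\ell=1$ the second question was studied by Bartholdi et al.~\cite{bartholdi}. It is NP-complete to decide whether a given point can be defeated, but one can efficiently compute a point that is undefeated if any point is. So this case is in coNP. Its winning strategies form a convex polytope with rational vertices.

It is also natural to ask how many points \PlP needs against a single point of \PlQ. Elections with finitely many candidates and arbitrary preferences need not have a Condorcet winning set of size two~\cite{elkind}, but they always have one of constant size~\cite{charikar}. The negative examples do not carry over directly to the Voronoi game, where \PlP may use any point of the space. Bounds for the planar game are given in~\cite{azevedo,banik16,bw}, and it was recently shown that three points always win in the plane~\cite{nets}.

\mypara{Our results.}
We answer both questions. Recall that $\ER$ is the class of problems that reduce in polynomial time to deciding an existential sentence over the reals. A language $\mathcal L$ is in $\ERNP$ if there are languages $\mathcal A\in\ER$ and $\mathcal B\in\mathrm{coNP}$ such that
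\[
w\in\mathcal L\iff \text{there is a }y\in\{0,1\}^{\mathrm{poly}(|w|)}\text{ with }(w,y)\in\mathcal A\cap\mathcal B .
\]
This is the class obtained by giving the machines that define $\ER$ an NP oracle with binary queries, as in~\cite{hamm}. Indeed, $y$ can list the queries and their answers, the positive answers can be verified within $\ER$, and the negative answers form one coNP statement. We have $\ER\cup\Sigma_2^P\subseteq\ERNP\subseteq\EAR$.

Our main result is that, when $d$ is part of the input, deciding the winner is $\ERNP$-complete. Hardness holds already for $k=2$ and $\ell=1$ (Theorem~\ref{thm:hard}), while containment holds when $k$ and $\ell$ are part of the input as well (Theorem~\ref{thm:main}). So the game with two points against one is as hard as the general game, and neither is $\EAR$-complete unless $\EAR=\ERNP$.

The reduction describes the winning strategies exactly. It shows that the set of winning pairs can be homeomorphic to any compact semialgebraic set, and that a winning pair may require any prescribed real algebraic number (Theorem~\ref{thm:univ}). It also shows that deciding whether $\Gamma_{k,\ell}(V)\geq\gamma$, for given $V$ and $\gamma$, is $\ERNP$-hard for all fixed $k\geq2$ and $\ell\leq 2k-3$ (Theorem~\ref{thm:pad}). For $\ell\geq2k$ this problem is trivial, because \PlQ can win every unoccupied voter by placing two points next to each point of $P$. In all these constructions the dimension grows with the instance.

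The main obstacle is to control \PlP. The reduction in~\cite{bkm} ties his points to many heavy groups of voters, none of which he can afford to abandon. For $\ell=1$, a group that decides the game on its own must be a majority, and there are no two disjoint majorities. In fact, it is not obvious that two points can lose at all, and we know of no earlier example. In Section~\ref{sec:frame} we build a configuration, the \emph{frame}, in which overlapping majorities determine where both points must go. It gives instances where \PlQ wins $3n/5-1$ voters against any two points (Theorem~\ref{thm:35}). In Section~\ref{sec:hard} we use the frame to fix one point of \PlP and to confine the other to a small ball. We then add voters that test quadratic and Boolean conditions on the coordinates of the second point.

For the upper bound in Section~\ref{sec:upper}, the difficulty is that \PlQ has exponentially many relevant answers, each depending on the real coordinates of $P$. We show that the outcomes of all of them can be read off from one integer vector of polynomial length.

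\section{Two points can lose against one}\label{sec:frame}

\subsection{Notation and basic properties}

Fix a strategy $P$. The \emph{ball} of a point $v$ is the open ball with center $v$ and radius $\dist(v,P)$. A point $q$ \emph{wins} $v$ if it lies in this ball, and a set is \emph{winnable} if a single point wins all its elements. A point $p\in P$ \emph{serves} $v$ if $|v-p|=\dist(v,P)$. We use the following standard fact throughout.

\begin{observation}\label{obs:hull}
Let $S$ be a finite set and let $p$ be a point. If $p\in\conv S$, then no point is strictly closer than $p$ to all points of $S$. Otherwise the point $q\in\conv S$ nearest to $p$ is such a point, and $|q-v|^2\leq|p-v|^2-|p-q|^2$ for all $v\in S$.
\end{observation}
\begin{proof}
If $p\in\conv S$, then for every $q$ some $v\in S$ has $(q-p)\cdot(v-p)\leq0$, and hence $|q-v|\geq|p-v|$. The second statement follows from $(p-q)\cdot(v-q)\leq 0$.
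\end{proof}

The facets of a simplex have no common point, which gives the next observation.

\begin{observation}\label{obs:simplex}
If one point of $P$ serves all points of an affinely independent set $S$, then $S\setminus\{v\}$ is winnable for some $v\in S$.
\end{observation}

\subsection{The frame}

Let $o$ be the origin and let $e_1,e_2,e_3$ be the first three coordinate vectors. A vector is \emph{fresh} if it uses only new coordinates, introduced for this vector alone. A \emph{cluster of radius $\varepsilon$ around $x$} is a set of at least two points $x+\varepsilon g$, each with its own fresh unit vector~$g$.

Let $L\geq100$ and $0<\beta\leq1/2$, and let $N$ be an upper bound on the sizes of the clusters below. Define
\[
\zeta:=\frac{1}{10^4L},\qquad \theta:=\frac{\zeta}{8N},\qquad \eta:=\frac{\theta^2}{10L},\qquad c:=\beta e_2,\qquad b_\pm:=c\pm Le_3 .
\]
The \emph{frame} consists of the point $c$ and the following four sets:
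\begin{itemize}
\item a cluster $Z$ of radius $\zeta$ around $e_1$;
\item clusters $B_+$ and $B_-$ of radius $\eta$ around $b_+$ and $b_-$, whose union we denote by $B$;
\item a set $A$, which is either $\{o\}$ or a cluster of radius $\eta$ around $o$.
\end{itemize}
The following sets are called \emph{threats}: the set $Z\cup A\cup\{c\}$, the sets obtained by deleting one point from $Z\cup B_+$ or from $Z\cup B_-$, and the sets obtained by deleting one point of $B$ from $A\cup B$. The next lemma holds in any Euclidean space containing the frame.

\begin{lemma}\label{lem:frame}
Let $P$ be a set of two points against which no threat is winnable. Then $P=\{p,p'\}$, where $|p-e_1|\leq1/L$, the point $p'$ lies in $\conv A$, and $p'$ serves all of $B$.
\end{lemma}
\begin{proof}
Name the points so that $r:=|p-e_1|\leq|p'-e_1|$. Let $d_\pm:=\dist(b_\pm,P)$ and $R:=|b_\pm-e_1|=\sqrt{L^2+1+\beta^2}$. We have
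\begin{equation}\label{eq:R}
R+8\zeta\leq L+\frac1L\qquad\text{and}\qquad R-|b_\pm|\geq\frac1{3L}.
\end{equation}
We first show that
\begin{equation}\label{eq:d}
d_\pm+r\leq R+4\zeta .
\end{equation}
If $r\leq2\zeta$ or $d_\pm\leq2\eta$, this is the triangle inequality. Otherwise, consider the open balls of radius $r-2\zeta$ around $e_1$ and of radius $d_\pm-2\eta$ around $b_\pm$. A common point would win $Z\cup B_\pm$. So they are disjoint, which gives~\eqref{eq:d}.

\medskip\noindent\emph{Step 1: $p$ serves all of $Z$.}
It suffices to show that $|p'-e_1|\geq r+2\zeta$, so suppose that this fails.

If $r\leq1000\zeta$, then both points are within $1002\zeta$ of $e_1$. Since $1002\zeta+2\eta<1/(3L)$, it follows from~\eqref{eq:R} that $o$ wins $B$. It also wins $A$, a contradiction.

Now let $r>1000\zeta$. Let $p_\pm\in P$ serve $b_\pm$, and consider the unit vectors $w_\pm:=(b_\pm-e_1)/R$. By~\eqref{eq:d},
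\[
(p_\pm-e_1)\cdot w_\pm\geq R-d_\pm\geq0.996\,r,\qquad\text{while}\qquad r\leq|p_\pm-e_1|\leq1.002\,r .
\]
Hence $|p_\pm-e_1-rw_\pm|\leq0.11\,r$. As $|w_\pm\mp e_3|\leq2/L$, the point $p_\pm$ lies within $0.13\,r$ of $e_1\pm re_3$. In particular $p_+\neq p_-$, so $P=\{p_+,p_-\}$. Let $q:=(1-r/2)e_1$. This point wins $Z$, because $r/2+\zeta<r-\zeta$. For $v\in A\cup\{c\}$ we have $v\cdot e_1=v\cdot e_3=0$ and $|v-e_1|\leq1.2$, and so
\[
|v-q|^2=|v-e_1|^2-r+r^2/4<|v-e_1|^2-2\cdot1.2\cdot0.13\,r+r^2\leq|v-p_\pm|^2 .
\]
Thus $q$ wins $Z\cup A\cup\{c\}$, again a contradiction.

\medskip\noindent\emph{Step 2: $p'$ serves all of $B$.}
By symmetry it suffices to consider $B_+$. By Step~1 and Observation~\ref{obs:simplex}, the point $p$ does not serve all of $B_+$. Suppose that $p'$ does not either. Then $|p-b_+|$ and $|p'-b_+|$ differ by at most $2\eta$. Applying~\eqref{eq:d} to both $b_+$ and $b_-$, and using $|b_+-b_-|=2L$, we obtain
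\[
L-2\leq|p-b_+|\leq L+1 .
\]
For $z\in Z$ let $K_z:=\conv(\{b_+\}\cup (Z\setminus\{z\}))$. We claim that $\dist(p,K_z)\geq\theta$ for some $z$. Suppose not. The fresh coordinate of $z$ vanishes on $K_z$, so each fresh coordinate of $Z$ has absolute value less than $\theta$ at $p$. Take any $z$ and a point $x\in K_z$ with $|x-p|<\theta$. At $x$ these coordinates are less than $2\theta$. So when $x$ is written as a convex combination, the points of $Z$ have total weight less than $2N\theta/\zeta=1/4$. This gives $|p-b_+|<(R+\zeta)/4+\theta<L-2$, which proves the claim.

Choose $z$ as in the claim and let $q$ be the point of $K_z$ nearest to $p$. By Observation~\ref{obs:hull}, it wins $Z\setminus\{z\}$ and satisfies
\[
|q-b_+|\leq|p-b_+|-\frac{\theta^2}{2(L+1)}<|p-b_+|-4\eta .
\]
Every point of $B_+$ has distance at least $|p-b_+|-3\eta$ from $P$. So $q$ wins $B_+$ as well, a contradiction.

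\medskip\noindent\emph{Step 3: $r\leq1/L$.}
Step~2 gives $|p'-b_\pm|\leq d_\pm+2\eta$. By~\eqref{eq:d} we get $2L\leq|p'-b_+|+|p'-b_-|\leq2(R+6\zeta-r)$, and the bound follows from~\eqref{eq:R}.

\medskip\noindent\emph{Step 4: $p'\in\conv A$.}
Suppose not. Since $A\cup B$ is affinely independent, there is a $v\in B$ such that $p'\notin\conv S$ for the threat $S:=(A\cup B)\setminus\{v\}$. Let $q$ be the point of $\conv S$ nearest to $p'$. It is strictly closer than $p'$ to every point of $S$, so by Step~2 it wins $B\setminus\{v\}$. This set meets both $B_+$ and $B_-$. Hence $|q-b_\pm|\leq d_\pm+4\eta\leq L+1/L$, which implies $|q\cdot e_3|\leq1/L$. Since $q\in\conv S$, we get $|q|\leq\beta+1/L+\eta<0.6$. On the other hand $|p|\geq0.99$ by Step~3. So $q$ is also closer than $p$ to every point of $A$, and it wins $S$, a contradiction.
\end{proof}

If $A$ is a cluster, then \PlQ has an answer even to the strategies that Lemma~\ref{lem:frame} leaves open.

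\begin{theorem}\label{thm:35}
For every $h\geq2$ there is a set $V$ of $5h$ voters in $\R^{5h-1}$ with $\Gamma_{2,1}(V)\leq2h+1$. In particular, there are $15$ voters in $\R^{14}$ for which no two points win against one.
\end{theorem}
\begin{proof}
Take a frame with $|Z|=2h$ and $|A|=|B_+|=|B_-|=h$, and let $V:=Z\cup A\cup B$. Every threat contains at least $3h-1$ voters. If no threat is winnable, then by Lemma~\ref{lem:frame} the point $p'$ serves all of $A\cup B$, and \PlQ wins $3h-1$ voters by Observation~\ref{obs:simplex}. The same bound holds inside the affine hull of $V$, because projecting her point onto this hull does not increase its distance to any voter.
\end{proof}

\section{$\ERNP$-hardness for $k=2$ and $\ell=1$}\label{sec:hard}

\subsection{A hard problem on the torus}

Let $\mathbb T^m\subset\R^{2m}$ be the product of $m$ unit circles, that is, the set of all $\xi$ with $\xi_{2i-1}^2+\xi_{2i}^2=1$ for $1\leq i\leq m$. We identify \emph{true} with $1$ and \emph{false} with $-1$. An instance of \Torus consists of
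\begin{itemize}
\item a system of rational linear inequalities $\alpha\cdot\xi\geq\alpha_0$ on $\R^{2m}$, where $m\geq2$, and
\item a CNF formula $\psi(s,t)$ with three literals per clause, repetitions allowed, in variables $s_1,\ldots,s_{n_s}$ and $t_1,\ldots,t_{n_t}$.
\end{itemize}
Each $s_j$ is identified with the first coordinate of one of the circles. The system must include the condition that the second coordinate of this circle is zero, so that $s_j=\pm1$ on the torus. It must also include $\xi_1\geq1$, so that $\xi_1=1$ on the torus. A point $\xi\in\mathbb T^m$ is \emph{feasible} if it satisfies the system. It is a \emph{solution} if, in addition, no $t$ satisfies $\psi(s,t)$. The question is whether there is a solution.

\mypara{Variables and inversion.}
A real variable ranging over a rational closed interval can be represented as an affine function of the first coordinate of a new circle, whose second coordinate we require to be nonnegative. For $x,x'\in[1/2,2]$ we express $xx'=1$ with two more circles $(a,b)$ and $(a',b')$ and the conditions
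\begin{equation}\label{eq:inv}
\frac{x+x'}2=\frac54\,a,\qquad\frac{x-x'}2=\frac34\,a',\qquad5b=3b'\geq0 .
\end{equation}
They imply $xx'=\frac{25}{16}(1-b^2)-\frac9{16}(1-b'^2)=1$. Conversely, if $xx'=1$, then they have exactly one solution on the two circles, and it depends continuously on $x$. This is Peaucellier's classical inversor; see also~\cite{ms} for arithmetic with circles and linear constraints.

\begin{lemma}\label{lem:torus}
\Torus is $\ERNP$-hard.
\end{lemma}
\begin{proof}
Abrahamsen et al.~\cite{aam} proved that the following problem, ETR-INV, is $\ER$-complete: decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_h$ and $x_ix_j=1$ has a solution with all variables in $[1/2,2]$. Let $\mathcal L\in\ERNP$ be given by $\mathcal A$ and $\mathcal B$, and let $F$ be a reduction from $\mathcal A$ to ETR-INV. Fix an input $w$. We may assume that all systems $F(w,y)$ use the same polynomially many variables $x_i$.

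We represent each $x_i$ and its inverse $x_i'$ as above. Each of the polynomially many possible equations $E$ can now be written as $g_E=0$, where $g_E$ is $x_i-1$, $x_i+x_j-x_h$ or $x_i'-x_j$. We introduce a Boolean variable $s_E$ and impose the linear inequalities $|g_E|\leq2(1-s_E)$. They enforce $E$ when $s_E=1$, and they always hold when $s_E=-1$. We also introduce a Boolean variable for each bit of $y$. Together with the $s_E$, these form the vector $s$.

Consider the statement that $(w,y)\in\mathcal B$ and that the equations with $s_E=1$ are exactly those of $F(w,y)$. This is a coNP statement about $s$. By the Cook--Levin theorem we can construct $\psi$ so that the statement holds if and only if no $t$ satisfies $\psi(s,t)$. The resulting instance has a solution if and only if $w\in\mathcal L$.
\end{proof}

\subsection{The construction}

Fix an instance of \Torus. We scale its inequalities so that $|\alpha|\leq1$ and $|\alpha_0|\leq1$, and we add the trivial inequality $0\cdot\xi\geq0$. We take the frame with
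\[
L:=10^6m,\qquad\beta:=\frac2{3m},\qquad A:=\{o\},\qquad|Z|=N=10,\qquad|B_+|=|B_-|=6 .
\]
We add new coordinates that span a space $X=\R^{2m}$, and further new coordinates that span a space $Y=\R^{n_t}$. Let $X_i\subset X$ be the plane of the $i$-th circle. Define
\[
\kappa:=10^{-5},\qquad\rho:=\frac\zeta m=\frac{10^{-10}}{m^2},\qquad\delta:=\frac{\rho}{100(n_t+1)^2}.
\]
The strategy that represents $\xi$ will be $\{o,\,e_1+\rho\xi\}$.

\mypara{Tests.}
The voters outside the frame are grouped into \emph{tests}. A test has an \emph{anchor}, which will be served by $o$, and one or more \emph{probes}, which will be served by the other point of \PlP. It is specified by a unit vector $f$, orthogonal to the frame and to $X$ and $Y$, together with a vector $a\in X$ with $|a|\leq\kappa$, a number $\pi^*$ with $|\pi^*-1|\leq10^{-6}$, and a number $\lambda\in[0,\rho]$. Its \emph{main probe} $v$ and its anchor $u$ are
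\[
v:=e_1+mf+a,\qquad u:=\frac{6e_2+3f}{20m}+g ,
\]
where $g$ is a fresh vector whose length is chosen so that
\begin{equation}\label{eq:U}
|u|^2=\frac{(\pi^*-0.3)^2+4\lambda^2(|v|^2-0.3)}{4(|v|^2-\pi^*-\lambda^2)} .
\end{equation}
Since $|v|^2=1+m^2+|a|^2$, this prescribes a value with
\begin{equation}\label{eq:usize}
0.6999<2m|u|<0.7001 .
\end{equation}
So $|g|^2=|u|^2-45/(400m^2)$ is indeed positive. It is also rational, say $i/j$. The binary expansion of $ij$ writes $ij$ as a sum of logarithmically many integer squares. Dividing by $j^2$, we get a vector $g$ with rational coordinates in polynomial time.

We now explain the choice~\eqref{eq:U}. Let $\sigma^*:=|v|^2-\pi^*$ and $\Delta:=|u-v|$. Since $2u\cdot v=0.3$, Equation~\eqref{eq:U} is equivalent to
\[
4(|u|^2-\lambda^2)\Delta^2=(\Delta^2+|u|^2-\sigma^*)^2 .
\]
Here $\Delta^2+|u|^2-\sigma^*=\pi^*-0.3+2|u|^2$ is positive, and $\Delta>|u|$. Taking square roots gives
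\begin{equation}\label{eq:lens}
\sqrt{|u|^2-\lambda^2}+\sqrt{\sigma^*-\lambda^2}=\Delta .
\end{equation}
In other words, the balls of radius $|u|$ around $u$ and of radius $\sqrt{\sigma^*}$ around $v$ overlap in a lens whose rim has radius $\lambda$. The center of this lens is $\bar q:=(1-\mu)u+\mu v$, where $\mu:=\sqrt{|u|^2-\lambda^2}/\Delta$. Using~\eqref{eq:usize} and $\Delta\leq1.5m$, we have
\begin{equation}\label{eq:center}
|\bar q-u|^2=|u|^2-\lambda^2,\qquad|\bar q-v|^2=\sigma^*-\lambda^2,\qquad\mu>\frac1{5m^2}.
\end{equation}

There are three kinds of tests. The first two come in pairs of \emph{twins}: for a fresh unit vector $f$, one twin uses $f$ and the other uses $-f$. The last test has a fresh unit vector $f$ of its own.
\begin{description}
\item[Linear tests.] For each inequality $\alpha\cdot\xi\geq\alpha_0$ there are twins with $a=\kappa\alpha$, $\pi^*=1+2\kappa\rho\alpha_0-m\rho^2$ and $\lambda=0$. They have no further probes.
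\item[Circle tests.] For each $i\leq m$ there are twins with $a=0$, $\pi^*=1-m\rho^2$ and $\lambda=\rho$. Each has four further probes $v\pm\kappa e$, where $e$ runs over the two coordinate vectors of $X_i$.
\item[The formula test.] It has $a=0$, $\pi^*=1-m\rho^2$ and $\lambda=(n_t+1)\delta$. Consider the following linear forms in $\xi\in X$ and $y\in Y$. For each $j\leq n_t$ we take the two \emph{choice forms} $\pm y_j-0.8\,\xi_1$. For each clause we take $2\xi_1$ plus the sum of its three literals, where $t_j$ is read as $y_j$ and negation is read as a minus sign. Every form can be written as $\alpha\cdot\xi+\alpha'\cdot y$ with $|\alpha|\leq5$ and $|\alpha'|\leq3$. For each form we add the probe
\[
v+\kappa\Big(\alpha'-\frac\delta\rho\,\alpha\Big).
\]
\end{description}
Note that every probe lies within distance $10^{-4}$ of the point $e_1+mf$ of its test.

\mypara{Multiplicities.}
Every anchor has multiplicity $n_t+1$, and every probe that is not a main probe has multiplicity~$1$. We choose the multiplicities of the main probes so that each linear test and each circle test has $W$ voters, while the formula test has $W+n_t$. Here $W\geq3$ is a polynomially bounded integer, large enough to exceed the total multiplicity of all anchors and to give every main probe multiplicity more than $n_t$.

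A point \emph{breaks} a test if it wins at least $W$ of its voters. For a linear or circle test, it must win all of them. For the formula test, it must at least win the anchor and the main probe.

Let $H$ be the total number of voters in the tests and let $\tau:=W-1$. Note that $H\geq2\tau$. Every point of $Z\cup B$ gets multiplicity $H$, the point $o$ gets multiplicity $4H$, and $c$ gets multiplicity $3H-2\tau$. This completes the multiset $V$. It can be constructed in polynomial time, and
\begin{equation}\label{eq:half}
n/2=15H-\tau .
\end{equation}

\subsection{The winning strategies}

We first show that the tests do not interfere with each other.

\begin{lemma}\label{lem:sep}
Let $P=\{o,p\}$, where $p=e_1+x$ and $|x|\leq1/L$. Then $o$ serves $c$ and the anchors, and $p$ serves the probes. Moreover:
\begin{enumerate}
\item[(i)] A point that wins $c$ wins probes of at most one test.
\item[(ii)] No point wins a probe of one test and the anchor of another.
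\item[(iii)] A point that wins a probe and the anchor of the same test also wins $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
The point $c$ and the anchors have norm at most $1/3$, so $o$ serves them. Every probe has the form $v'=e_1+mf+a'$ with $a'\in X\oplus Y$ and $|a'|\leq10^{-4}$. For such a probe we have
\begin{equation}\label{eq:pi}
\pi(v'):=|v'|^2-|v'-p|^2=1+2(mf+a')\cdot x-|x|^2 .
\end{equation}
This number is within $3\cdot10^{-6}$ of $1$. In particular it is positive, so $p$ serves $v'$.

The point $o$ wins nothing. For $q\neq o$ we apply an inversion: let $\hat q:=q/|q|^2$, and write $\hat q=e_1+mz$. Then $q$ wins a voter $v'$ served by $o$ if and only if $2v'\cdot\hat q>1$. Hence
\[
q\text{ wins }c\iff e_2\cdot z>3/4,\qquad\qquad q\text{ wins an anchor }u\iff2mu\cdot z>1 .
\]
It wins a probe $v'$ if and only if $1-2v'\cdot\hat q+\pi|\hat q|^2<0$, where $\pi=\pi(v')$. This is equivalent to $|\hat q-v'/\pi|<|v'-p|/\pi$. By the bounds on $a'$, $x$ and $\pi$, it implies
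\[
|z-f|<1.001 .
\]

(i) The vectors $f,f'$ of two different tests are orthogonal or opposite. If $z$ is within $1.001$ of both, then $|z-(f+f')/2|^2<1.001^2-1/2$. So $e_2\cdot z<0.71$, and $q$ does not win $c$.

(ii) The anchor $u$ of one test and the vector $f'$ of another satisfy $u\cdot f'\leq0$. If $|z-f'|<1.001$, then~\eqref{eq:usize} gives $2mu\cdot z<0.7001\cdot1.001<1$.

(iii) Let $\bar u:=2mu/0.7$, so that $|\bar u|<1.001$ and $\bar u\cdot e_2=6/7$. Since $2mu\cdot f=0.3$, winning $u$ means that $\bar u\cdot(z-f)>1$. Together with $|z-f|<1.001$, this gives $|z-f-\bar u|^2<2\cdot1.001^2-2<0.07^2$. Hence $e_2\cdot z>6/7-0.07>3/4$.
\end{proof}

\begin{lemma}\label{lem:count}
Every winning strategy in $\langle V,2,1\rangle$ has the form $\{o,e_1+x\}$ with $|x|\leq1/L$, and no test can be broken against it. Conversely, if $|x|\leq\zeta$ and no test can be broken against $\{o,e_1+x\}$, then this strategy is winning.
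\end{lemma}
\begin{proof}
Every threat contains at least $15H>n/2$ voters. By Lemma~\ref{lem:frame}, a winning strategy has the stated form and $o$ serves $B$. Suppose that a point $q$ breaks a test. Let $E$ be the linear span of $c$ and all test voters. Projecting onto $E$, we may assume that $q\in E$. By Lemma~\ref{lem:sep}(iii), $q$ wins $c$. For $b\in B$ the vector $b-c$ is orthogonal to $E$, so
\[
|q-b|^2-|b|^2=|q-c|^2-|c|^2<0 .
\]
Thus $q$ also wins $B$. In total it wins at least $12H+(3H-2\tau)+W=n/2+1$ voters, a contradiction.

For the converse, suppose that $q$ wins more than $n/2$ voters. It cannot win $o$. The balls of the voters in $Z$ lie within $3\zeta$ of $e_1$, and those of the voters in $B_\pm$ lie within $|b_\pm|+2\eta$ of $b_\pm$. By~\eqref{eq:R}, the former are disjoint from the latter. So if $q$ won a voter of $Z$, it would win at most $10H+(3H-2\tau)+H<n/2$ voters. Hence it wins none.

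The set $B\cup\{c\}$ contains $15H-2\tau$ voters, and each of its points has multiplicity at least $H$. The tests contain only $H$ voters. By~\eqref{eq:half}, $q$ must win all of $B\cup\{c\}$ and at least $\tau+1=W$ test voters. The anchors alone are too few, so $q$ wins a probe. By Lemma~\ref{lem:sep}(i) and~(ii), all test voters that it wins belong to one test, and this test is broken.
\end{proof}

\begin{lemma}\label{lem:exact}
The winning strategies in $\langle V,2,1\rangle$ are exactly the sets $\{o,\,e_1+\rho\xi\}$ where $\xi$ is a solution of the \Torus instance.
\end{lemma}
\begin{proof}
For $\xi\in\mathbb T^m$ we have $|\rho\xi|\leq\zeta$. So by Lemma~\ref{lem:count} it suffices to consider $P=\{o,p\}$ with $p=e_1+x$ and $|x|\leq1/L$, and to prove the two claims below. A priori, $x$ may use all coordinates of the space.

\medskip\noindent\emph{Claim 1.} No linear or circle test can be broken if and only if $x=\rho\xi$ for a feasible $\xi\in\mathbb T^m$.

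\smallskip\noindent\emph{Proof of claim.}
A linear test cannot be broken exactly when the balls of $u$ and $v$ are disjoint. By~\eqref{eq:lens} this means $|v-p|^2\leq\sigma^*$, that is, $\pi(v)\geq\pi^*$. By~\eqref{eq:pi} the condition reads
\begin{equation}\label{eq:lin}
2mf\cdot x+2\kappa(\alpha\cdot x-\rho\alpha_0)\geq|x|^2-m\rho^2 .
\end{equation}

Suppose that no linear or circle test can be broken. From each pair of twins we pick one with $f\cdot x\leq0$. Applied to the trivial inequality, \eqref{eq:lin} gives $|x|^2\leq m\rho^2$. Let $x_i$ be the projection of $x$ onto $X_i$, and choose $i$ so that $\omega:=|x_i|^2$ is smallest. Then
\[
m\omega\leq|x|^2\leq m\rho^2 .
\]
Assume that $\omega<\rho^2$, and consider the $i$-th circle test. Its main probe satisfies
\[
\sigma:=|v-p|^2=|mf-x|^2\geq m^2+m\omega .
\]
The function $\varphi(\nu):=\sqrt{|u|^2-\nu}+\sqrt{m^2+(m-1)\nu}$ is strictly decreasing on $[0,\rho^2]$, because the derivative of its first term is less than $-1/2$ and that of its second term is less than $1/2$. As $\sigma^*=m^2+m\rho^2$, Equation~\eqref{eq:lens} says that $\varphi(\rho^2)=\Delta$. Hence
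\[
\sqrt{|u|^2-\omega}+\sqrt{\sigma-\omega}\geq\varphi(\omega)>\Delta .
\]
So the segment $uv$ contains a point $q'$ with $|q'-u|^2<|u|^2-\omega$ and $|q'-v|^2<\sigma-\omega$. Both $u$ and $v$ are orthogonal to $X_i$, so $q:=q'+x_i$ wins $u$ and $v$. For every vector $w$ we have
\begin{equation}\label{eq:shift}
|q-(v+w)|^2-|p-(v+w)|^2=|q-v|^2-|p-v|^2-2w\cdot(q-p).
\end{equation}
The last term vanishes for $w\in X_i$, so $q$ also wins the other four probes and breaks the test. This contradiction shows that $\omega=\rho^2$. It follows that $|x_j|=\rho$ for all $j$ and that $x\in X$. Thus $x=\rho\xi$ with $\xi\in\mathbb T^m$, and~\eqref{eq:lin} shows that $\xi$ is feasible.

Conversely, let $x=\rho\xi$ with $\xi$ feasible. Then~\eqref{eq:lin} holds for every linear test. For a circle test with plane $X_i$ we have $|v-p|^2=\sigma^*$. By~\eqref{eq:center} and~\eqref{eq:shift}, the point
\[
q^*:=\bar q+x_i=(1-\mu)u+\mu(v+x_i/\mu)
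\]
lies on the boundary of the ball of every voter of the test. Since $|x_i/\mu|\leq5m^2\rho<\kappa/2$, it also lies in the convex hull of these voters. By Observation~\ref{obs:hull}, applied to $q^*$, the balls have no common point.\hfill$\triangleleft$

\medskip\noindent\emph{Claim 2.} Let $x=\rho\xi$ with $\xi$ feasible. Then the formula test can be broken if and only if some $t$ satisfies $\psi(s,t)$.

\smallskip\noindent\emph{Proof of claim.}
Again $|v-p|^2=\sigma^*$. For every point $q$ we have
\[
(1-\mu)\big(|u|^2-|q-u|^2\big)+\mu\big(\sigma^*-|q-v|^2\big)=\lambda^2-|q-\bar q|^2 ,
\]
since the two sides differ by a constant and agree at $\bar q$ by~\eqref{eq:center}. Suppose that $q$ wins $u$ and $v$. Then both terms on the left are positive, so
\[
|q-\bar q|<\lambda\qquad\text{and}\qquad0<\sigma^*-|q-v|^2<5m^2\lambda^2 .
\]
Write the projection of $q$ onto $Y$ as $\delta y$. By~\eqref{eq:shift}, $q$ wins the probe of the form $\alpha\cdot\xi+\alpha'\cdot y$ if and only if
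\[
\alpha\cdot\xi+\alpha'\cdot y+\varepsilon>0,\qquad\text{where}\quad\varepsilon:=\frac{\sigma^*-|q-v|^2}{2\kappa\delta}-\frac{\alpha\cdot q}{\rho}.
\]
As $\bar q$ is orthogonal to $X$, we have
\[
|\varepsilon|\leq\frac{5m^2\lambda^2}{2\kappa\delta}+\frac{5\lambda}\rho\leq10^{-6}+0.05<0.1 .
\]

Suppose that $q$ breaks the test. Then it wins $u$ and $v$, so by the above it misses at least one of the two choice probes for each $j$. It may miss only $n_t$ voters, so it wins one choice probe for each $j$, and it wins all clause probes. Since $\xi_1=1$, this implies that $|y_j|>0.7$ for all $j$ and that the literals of every clause sum to more than $-2.1$. Let $t_j$ be the sign of $y_j$. Three false literals would sum to less than $-2.1$, so $t$ satisfies $\psi(s,t)$.

Conversely, let $t\in\{-1,1\}^{n_t}\subset Y$ satisfy $\psi(s,t)$, and let $q:=\bar q+\delta t$. Since $|\delta t|<\lambda$, it follows from~\eqref{eq:center} that $q$ wins $u$ and $v$. At $y=t$, every clause form has value at least $1$, and for each $j$ one choice form has value $0.2$. So $q$ misses at most $n_t$ voters and breaks the test.\hfill$\triangleleft$
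\end{proof}

Lemmas~\ref{lem:torus} and~\ref{lem:exact} give the following theorem.

\begin{theorem}\label{thm:hard}
When $d$ is part of the input, it is $\ERNP$-hard to decide whether \PlP has a winning strategy in $\langle V,2,1\rangle$.
\end{theorem}

\noindent\emph{Remark.} One more voter at $o$ makes the number of voters odd and does not change the winning strategies. So the theorem also holds if \PlP has to keep a strict majority.

\subsection{Universality, and larger values of $k$ and $\ell$}

\begin{theorem}\label{thm:univ}
For every compact semialgebraic set $S$ there is a game $\langle V,2,1\rangle$ with rational voters, in some dimension, whose set of winning strategies is homeomorphic to $S$. For every real algebraic number $\vartheta$ there is such a game with a unique winning strategy, whose coordinates generate a field containing $\vartheta$.
\end{theorem}
\begin{proof}
Let $S'$ be a subset of a rational box that is defined by a conjunction of weak polynomial inequalities with rational coefficients. We represent its coordinates by circles. For $|w|\leq1/2$ we have
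\[
1-w^2=\Big(\frac12\cdot\frac1{1-w}+\frac12\cdot\frac1{1+w}\Big)^{-1},
\]
and all three inversions are applied to numbers in $[1/2,2]$. So~\eqref{eq:inv} lets us square $w$. By rescaling and the identity $4ab=(a+b)^2-(a-b)^2$, we can multiply any two bounded variables. Hence we can express the inequalities of $S'$ as linear inequalities on a torus, in such a way that all coordinates of the torus are continuous functions of the point of $S'$. Let $\psi$ be unsatisfiable. By Lemma~\ref{lem:exact}, the set of winning strategies $\{o,p\}$ is then homeomorphic to $S'$, and the point of $S'$ is an affine function of $p$ with rational coefficients.

Every compact semialgebraic set can be triangulated. A finite simplicial complex is defined by $x_i\geq0$, $\sum_ix_i=1$, and $\prod_{i\in F}x_i=0$ for each non-face $F$. This gives the first statement. For the second, define $S'=\{\vartheta\}$ by the minimal polynomial of $\vartheta$ and an isolating interval.
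\end{proof}

\begin{theorem}\label{thm:pad}
Fix $k\geq2$ and $1\leq\ell\leq2k-3$. When $d$ and $\gamma$ are part of the input, it is $\ERNP$-hard to decide whether $\Gamma_{k,\ell}(V)\geq\gamma$.
\end{theorem}
\begin{proof}
Let $V$ be the instance constructed above and let $T:=n/2$. All its voters lie within $2L$ of $o$. We add $k-2$ \emph{centers} of multiplicity $\ell T+1$, at distance at least $100L$ from $o$ and from each other. For each center $x$ we add two \emph{wings} $\{x\pm(e_1+g_i/10):1\leq i\leq T\}$, one for each sign, where the $g_i$ are fresh unit vectors. There are $2k-4\geq\ell-1$ wings. We claim that \PlP can limit \PlQ to $\ell T$ voters if and only if he wins $\langle V,2,1\rangle$.

If he wins $\langle V,2,1\rangle$, he adds the centers to his winning strategy. The balls of two mirror-image wing voters are then disjoint. So are the balls of voters that belong to different centers, or to a center and to $V$. Hence every point wins at most $T$ voters.

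Conversely, suppose that $P$ limits \PlQ to $\ell T$ voters. Then $P$ consists of the centers and two more points $p,p'$. Call a point \emph{near} if it lies within $10L$ of $o$. Call a wing \emph{guarded} if $p$ or $p'$ lies within $1/4$ of the corresponding point $x\pm e_1$. A wing that is not guarded is won by $x\pm e_1$. If a wing is guarded by one of $p,p'$, while the other is near or guards another wing, then the guard serves the whole wing. In that case \PlQ can win all but one of its voters, by Observation~\ref{obs:simplex}. She uses one point on $V$ and one on each of $\ell-1$ wings.

If neither $p$ nor $p'$ is near, then $o$ wins all $2T$ voters of $V$. In the chosen wings she misses at most $T-1$ voters if at most one wing is guarded, and at most two voters if two are guarded. So she wins more than $\ell T$ voters. If exactly one of $p,p'$ is near, then the centers serve no voter of $V$, and by Lemma~\ref{lem:frame} she wins at least $15H\geq T+2$ voters of $V$. She misses at most one voter in the chosen wings, and again she wins more than $\ell T$. So both points are near and she wins all $\ell-1$ wings. It follows that $\{p,p'\}$ limits her to $T$ voters of $V$.
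\end{proof}

\section{Containment in $\ERNP$}\label{sec:upper}

Let $V=\{v_1,\ldots,v_n\}\subset\mathbb Q^d$ and $k,\ell,\gamma$ be given. We want to certify that $\Gamma_{k,\ell}(V)\geq\gamma$. We may assume that $k,\ell\leq n$. We may also let the points of a player coincide, since an extra point never hurts its owner. A strategy $P$ matters only through the vector $\sigma$ of squared radii $\sigma_i:=\dist(v_i,P)^2$.

We first reduce the answers of \PlQ to a finite list. A \emph{basis} is a nonempty set $I$ of indices such that the voters $v_i$, $i\in I$, are affinely independent. Their affine hull contains exactly one point $q$ at which the values $|q-v_i|^2-\sigma_i$, $i\in I$, are all equal. Indeed, these conditions form a linear system whose matrix is a nonsingular Gram matrix. We denote this point by $q_I(\sigma)$. It is an affine function of $\sigma$, and its rational coefficients can be computed from $V$ and $I$ in polynomial time.

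\begin{lemma}\label{lem:basis}
Every nonempty winnable set of voters is won by $q_I(\sigma)$ for some basis $I$.
\end{lemma}
\begin{proof}
Let $S$ be the set of their indices, and let $q$ minimize $\max_{i\in S}(|q-v_i|^2-\sigma_i)$. The minimum is negative, so $q$ wins the set. By Observation~\ref{obs:hull}, $q$ lies in the convex hull of the voters that attain the maximum, since otherwise a small step towards this hull would decrease the maximum. By Carath\'eodory's theorem, $q$ lies in the convex hull of an affinely independent subset of these voters. If $I$ is the corresponding basis, then $q=q_I(\sigma)$.
\end{proof}

The expression $|q_I(\sigma)-v_i|^2-\sigma_i$ is a polynomial of degree at most two in $\sigma$. Let $z(\sigma)\in\R^D$, where $D=\binom{n+2}2$, be the vector of all monomials of degree at most two. Clearing denominators, we can compute in polynomial time an integer vector $h_{I,i}$ such that
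\begin{equation}\label{eq:h}
q_I(\sigma)\text{ wins }v_i\iff h_{I,i}\cdot z(\sigma)<0 .
\end{equation}
We can therefore also compute an integer $M\geq1$, of polynomial bit length, such that all vectors $h_{I,i}$ lie in $\mathcal H:=\{-M,\ldots,M\}^D$.

There are exponentially many conditions~\eqref{eq:h}, so we cannot write them into an existential sentence. Instead we describe the position of $z(\sigma)$ in the arrangement of the hyperplanes with normals in $\mathcal H$. This idea comes from point location in exponentially large arrangements; see Meyer auf der Heide~\cite{madh} and Fournier and Koiran~\cite{fk}. Call a list of vectors $w_1,\ldots,w_r$ \emph{unsplit} if there are no $h\in\mathcal H$ and indices $i,j$ with $h\cdot w_i<0<h\cdot w_j$. For an unsplit list and $h\in\mathcal H$, the sign of $h\cdot\sum_j\nu_jw_j$ is the same for all positive coefficients $\nu_j$.

\begin{lemma}\label{lem:cone}
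Every nonzero $z\in\R^D$ is a positive combination of an unsplit list of at most $D$ integer vectors whose entries have absolute value at most $D!\,M^D$.
\end{lemma}
\begin{proof}
The hyperplanes $h^\perp$, for nonzero $h\in\mathcal H$, divide $\R^D$ into closed polyhedral cones. These cones are pointed, because the coordinate hyperplanes are among the hyperplanes. Take a cone that contains $z$. By Carath\'eodory's theorem, $z$ is a positive combination of generators of at most $D$ of its extreme rays. These generators form an unsplit list, as they lie in one cone. Each extreme ray lies on $D-1$ hyperplanes with independent normals, so by Cramer's rule it has an integer generator of the stated size.
\end{proof}

Our binary certificate is a list $w_1,\ldots,w_r$ of integer vectors within the bounds of Lemma~\ref{lem:cone}. It has polynomial length. We put $w:=\sum_jw_j$ and check two conditions.
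\begin{enumerate}
\item There are points $p_1,\ldots,p_k\in\R^d$, a vector $\sigma\in\R^n$ and positive reals $\nu_1,\ldots,\nu_r$ such that $\sigma_i=\min_j|v_i-p_j|^2$ for all $i$, and $z(\sigma)=\sum_j\nu_jw_j$.
\item The list is unsplit. Moreover, for all bases $I_1,\ldots,I_\ell$, at most $n-\gamma$ indices $i$ satisfy $h_{I_j,i}\cdot w<0$ for some $j$.
\end{enumerate}
The first condition is an existential sentence over the reals of polynomial length. The second is in coNP, since a violation is witnessed by a vector $h\in\mathcal H$ or by $\ell$ bases.

Suppose that the list is unsplit and that $P=\{p_1,\ldots,p_k\}$ witnesses the first condition. Then $h_{I,i}\cdot w$ and $h_{I,i}\cdot z(\sigma)$ have the same sign for all $I$ and $i$. By~\eqref{eq:h} and Lemma~\ref{lem:basis}, the second condition then holds if and only if $P$ keeps at least $\gamma$ voters against all $\ell$-point answers. So a valid certificate proves that $\Gamma_{k,\ell}(V)\geq\gamma$. Conversely, if a strategy keeps $\gamma$ voters, then Lemma~\ref{lem:cone}, applied to its vector $z(\sigma)$, gives a valid certificate. Together with Theorems~\ref{thm:hard} and~\ref{thm:pad}, this proves our main result.

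\begin{theorem}\label{thm:main}
For the Euclidean distance, deciding whether $\Gamma_{k,\ell}(V)\geq\gamma$ is in $\ERNP$, even when $d$, $k$, $\ell$ and $\gamma$ are all part of the input. Hence, when $d$ is part of the input:
\begin{enumerate}
\item[(i)] Deciding whether \PlP has a winning strategy is $\ERNP$-complete, both in general and for $k=2$ and $\ell=1$.
\item[(ii)] Deciding whether $\Gamma_{k,\ell}(V)\geq\gamma$ is $\ERNP$-complete for all fixed $k\geq2$ and $1\leq\ell\leq2k-3$.
\end{enumerate}
\end{theorem}

\section{Concluding remarks}

Theorem~\ref{thm:main} says precisely when either of the bounds in~\cite{bkm} is tight for the Euclidean game in arbitrary dimension. The game is $\EAR$-complete if and only if $\EAR=\ERNP$. It is in $\Sigma_2^P$ if and only if $\ER\subseteq\Sigma_2^P$, since this inclusion is equivalent to $\ERNP=\Sigma_2^P$.

Several cases remain open. For fixed $k\geq2$ we have not settled $\ell=2k-2$ and $\ell=2k-1$. Our upper bound also uses that the relevant answers of \PlQ depend affinely on the squared radii. This fails in general for the other $L_p$ norms and for the personalized preferences considered in~\cite{bkm}, and in high dimensions those games may be harder.

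Finally, Theorem~\ref{thm:35} raises two combinatorial questions. What is the smallest dimension in which two points can lose against one? And can a single point be guaranteed more than $3/5$ of the voters against any two?

\end{document}
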